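\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{\textbf{On the dela Cruz--Kurz formula for the number of minimal codewords of a binary linear code}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dela Cruz and Kurz expressed the number of minimal codewords of a binary linear $[k+t,k]$ code through the rows of a systematic generator matrix. We give a short proof of their theorem, in which one chain of two inclusions replaces all auxiliary lemmas. We also describe the terms of the formula explicitly. Their bounds for the maximum number of minimal codewords, the exact maximum for $t=2$, and the formula for $t=3$ follow, the last without checking cases. Their conjecture on the leading term of the maximum turns out to be false for $t=5$.
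\end{abstract}

\section{Introduction}

A nonzero codeword of a linear code is minimal if its support is minimal under inclusion among the supports of nonzero codewords. Such codewords are used in decoding \cite{AB,Hwang} and in secret sharing \cite{Massey}, and their supports are the circuits of a matroid. How many of them a code of given length and dimension can have was studied in \cite{Maxmin2,Maxmin}, following work on matroids \cite{DSL}.

The main theorem of dela Cruz and Kurz \cite[Theorem 3.10]{DK} counts the minimal codewords of a binary code with generator matrix $[I_k\,|\,A]$ in terms of the multiplicities of the rows of $A$. Their upper bound and their results for lengths $k+2$ and $k+3$ rest on it. The proof in \cite{DK}, which is the only one we know of, uses four auxiliary statements: Lemmas 3.1, 3.4, 3.9, and Corollary 3.3 of that paper. Three of these also appear in \cite{Kurz}. They distinguish zero from nonzero row sums and proper inclusion from equality of supports, and they treat the two directions of a minimality criterion separately.

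We prove the theorem directly from the definitions. The point is that minimality of a codeword says that the two ends of a chain of three sets agree, and that the two resulting equalities are exactly the two conditions that index the formula. This removes the auxiliary statements and their case distinctions. The final grouping of codewords into three types is that of \cite{DK}.

The proof is complete at the end of Section~\ref{sec_main}. The later sections concern applications. A parity-check matrix gives an explicit list of the terms of the formula, and for length $k+3$ it replaces $41$ monomials by the seven lines of the Fano plane and their complements. We recover the bounds of \cite{DK} and the maximum for length $k+2$, and we disprove \cite[Conjecture 4.10]{DK} for length $k+5$. The computer enumeration in \cite{DK} is not revisited. No proof below relies on a cited result.

\section{Preliminaries}

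All codes are binary and linear. For two vectors of the same length write $x\preceq y$ if $\supp(x)\subseteq\supp(y)$, where $\supp(x)=\{i: x_i\neq0\}$. A binary vector is determined by its support. Hence an element $c\ne\zero$ of a code $C$ is \emph{minimal in $C$} iff $\zero$ and $c$ are the only $x\in C$ with $x\preceq c$. Let $M(C)$ count the minimal codewords of $C$, and let $M_2(n,k)$ be its largest value on codes of length $n$ and dimension $k$.

Throughout, $C$ has dimension $k\ge1$ and length $n=k+t$. After permuting coordinates it has a generator matrix $G=[I_k\,|\,A]$. Let $v_1,\dots,v_k\in\F_2^t$ be the rows of $A$, and put $a_\tau=\#\{i:v_i=\tau\}$ for $\tau\in\F_2^t$. The codewords correspond bijectively to the sets $T\subseteq\{1,\dots,k\}$ via
$$
  c^T=\bigl(\chi_T\,|\,\sigma(T)\bigr),\qquad \sigma(T)=\sum_{i\in T}v_i,
$$
where $\chi_T$ is the characteristic vector of $T$. The unit vectors of $\F_2^t$ are $e_1,\dots,e_t$, and $\langle\,\cdot\,\rangle$ denotes the linear span.

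\section{Counting minimal codewords from a systematic generator matrix}
\label{sec_main}

\begin{definition}
A nonempty finite set or indexed family of vectors in $\F_2^t$ is \emph{minimal generating} if
\begin{itemize}
\item[\rm(G1)] no nonempty proper subfamily has sum $\zero$, and
\item[\rm(G2)] the sum of all its members is either $\zero$ or minimal in their span.
\end{itemize}
\end{definition}

For sets this is \cite[Definition 3.3]{DK}. The wording there could also be read as imposing (G1) only when the sum is $\zero$. However, the remark following that definition and the applications in \cite{DK} need (G1) in both cases, and so does the theorem. Indeed, the code generated by $100$ and $011$ has two minimal codewords, while admitting the set $\{0,1\}\subseteq\F_2$ would make the formula below return three.

\begin{theorem}[dela Cruz and Kurz]
\label{thm_main}
Every binary linear $[k+t,k]$ code $C$ with generator matrix $[I_k\,|\,A]$ satisfies
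$$
  M(C)=k+\sum_{\tau\in\F_2^t\setminus\{\zero\}}\binom{a_\tau}{2}
  +\sum_{\substack{X\subseteq\F_2^t\text{ minimal generating}\\ 2\le\#X\le t+1}}\ \prod_{\tau\in X}a_\tau .
$$
\end{theorem}

\begin{proof}
Let $\emptyset\neq S\subseteq\{1,\dots,k\}$ and $s=\sigma(S)$. Consider the chain
$$
  \{\emptyset,S\}\ \subseteq\ \bigl\{T\subseteq S:\sigma(T)\in\{\zero,s\}\bigr\}
  \ \subseteq\ \bigl\{T\subseteq S:\sigma(T)\preceq s\bigr\}.
$$
The last set consists of all $T$ with $c^T\preceq c^S$, so $c^S$ is minimal iff both inclusions are equalities. Equality in the first is (G1) for $(v_i)_{i\in S}$, because $\sigma(T)=s$ means $\sigma(S\setminus T)=\zero$. The sums $\sigma(T)$ with $T\subseteq S$ make up $\langle v_i:i\in S\rangle$. So equality in the second says that $\zero$ and $s$ are the only vectors $x\preceq s$ in this span, which is (G2). Thus
\begin{equation}
\label{eq_criterion}
  c^S\text{ is minimal}\iff (v_i)_{i\in S}\text{ is minimal generating}.
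\end{equation}

We count these $S$. All $k$ singletons qualify. If $v_i=v_j$ for distinct $i,j\in S$, then (G1) holds iff $S=\{i,j\}$ and $v_i\neq\zero$, and then $s=\zero$ gives (G2). This yields the binomial coefficients. Every other $S$ indexes distinct vectors, which form a set $X$ with $\#X\ge2$, and a given $X$ comes from $\prod_{\tau\in X}a_\tau$ sets $S$. Finally, (G1) makes any $\#X-1$ elements of $X$ linearly independent, so it forces $\#X\le t+1$.
\end{proof}

\section{Minimal generating sets and the columns of a parity-check matrix}

To apply the theorem one needs a list of the minimal generating sets. We obtain it from the parity-check matrix $H=[A^{\top}\,|\,I_t]$, whose columns are $v_1,\dots,v_k,e_1,\dots,e_t$. A vector lies in $C$ iff the columns indexed by its support have sum $\zero$. So the minimal codewords correspond to the minimal nonempty families of columns with sum $\zero$. This point of view is standard, see e.g.\ \cite{AB,Maxmin2}.

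Call a nonempty set $Z\subseteq\F_2^t\setminus\{\zero\}$ a \emph{circuit} if it has sum $\zero$ and satisfies (G1). A circuit is minimal generating and has between $3$ and $t+1$ elements.

\begin{proposition}
\label{prop_list}
The minimal generating sets with at least two elements are exactly the sets $Z\setminus U$ with at least two elements, where $Z$ is a circuit and $U\subseteq Z\cap\{e_1,\dots,e_t\}$. The pair $(Z,U)$ is determined by $Z\setminus U$.
\end{proposition}

\begin{proof}
Let $X\subseteq\F_2^t$ with $\#X\ge2$, and let $U$ be the unique set of unit vectors with the same sum as $X$. The only pair that can represent $X$ is $(X\cup U,U)$. It does so iff $X\cap U=\emptyset$ and $X\cup U$ is a circuit.

Take the elements of $X$ as the rows of $A$, and let $c$ be the sum of all rows of $G$. By (\ref{eq_criterion}), $X$ is minimal generating iff $c$ is minimal. The columns of $H$ indexed by $\supp(c)$ are the elements of $X$ followed by those of $U$. If $X\cap U\neq\emptyset$, there are at least three such columns and two of them agree, so $c$ is not minimal. Otherwise $c$ is minimal iff $X\cup U$ is a circuit.
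\end{proof}

One can also work with the circuits alone, using the usual matroid description of circuits through loops and parallel classes. Let $b_\tau$ be the multiplicity of $\tau$ as a column of $H$. Thus $b_\tau=a_\tau+1$ for unit vectors $\tau$, and $b_\tau=a_\tau$ otherwise.

\begin{proposition}
\label{prop_parity}
Every binary linear $[k+t,k]$ code $C$ satisfies
$$
  M(C)=b_{\zero}+\sum_{\tau\neq\zero}\binom{b_\tau}{2}+\sum_{Z\text{ circuit}}\ \prod_{\tau\in Z}b_\tau .
$$
\end{proposition}

\begin{proof}
A minimal nonempty family of columns with sum $\zero$ is a zero column, a pair of equal nonzero columns, or a family of distinct columns forming a circuit. The three terms count these families.
\end{proof}

\section{Lower and upper bounds for the maximum}

The following bound contains \cite[Proposition 4.1]{DK}, whose construction is credited there to Kiermaier. The same codes occur in \cite{Maxmin} as the cycle codes of cycles with multiple edges.

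\begin{proposition}
For $k,t\ge1$ we have
$$
  M_2(k+t,k)\ge\prod_{i=0}^{t}\left\lfloor\frac{k+t+i}{t+1}\right\rfloor
  \ge\left\lfloor\frac{k}{t+1}\right\rfloor^{t+1}.
$$
\end{proposition}

\begin{proof}
The $t+1$ factors are positive and add up to $k+t$. Form $H$ from groups of columns of these sizes, consisting of copies of $e_1,\dots,e_t$ and $e_1+\dots+e_t$, respectively. Each choice of one column per group gives a minimal codeword.
\end{proof}

Next comes \cite[Proposition 4.3]{DK}. We deduce it as in \cite{DK}. The optimization step is a case of Maclaurin's inequality, and we include the classical smoothing proof.

\begin{proposition}
For $k,t\ge1$ and $r=2^t-1$ we have
$$
  M_2(k+t,k)\le\binom{k+1}{2}+\sum_{j=2}^{t+1}\binom{r}{j}\left(\frac kr\right)^{j}.
$$
\end{proposition}

\begin{proof}
The first two terms in Theorem~\ref{thm_main} add up to at most $k+\binom k2$. By (G1), no set $X$ in the third term contains $\zero$. So the sets of size $j$ contribute at most the $j$th elementary symmetric polynomial $E_j$ of the $r$ numbers $a_\tau$, $\tau\ne\zero$.

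Among the maximizers of $E_j$ on the compact set $\{x\in\mathbb{R}_{\ge0}^r:\sum x_i\le k\}$, choose one with least $\sum x_i^2$. As a function of two coordinates $y,z$, the polynomial $E_j$ has the form $\alpha+\beta(y+z)+\gamma yz$ with $\gamma\ge0$. Averaging two unequal coordinates would therefore lower $\sum x_i^2$ without lowering $E_j$. Hence all coordinates agree, and $E_j\le\binom rj(k/r)^j$.
\end{proof}

Conjecture 4.10 of \cite{DK} would imply, as noted there, that
$$
  M_2(k+t,k)=\left(\frac{k}{t+1}\right)^{t+1}+\mathcal{O}(k^t)
$$
for every fixed $t\ge2$. The weight-six words of the extended Hamming code of length $16$ refute this for $t=5$.

\begin{proposition}
For $k\ge1$ we have $M_2(k+5,k)\ge448\lfloor k/16\rfloor^6$. In particular, \cite[Conjecture 4.10]{DK} is false for $t=5$.
\end{proposition}

\begin{proof}
Use each of the $16$ vectors of odd weight in $\F_2^5$ at least $\lfloor k/16\rfloor$ times as a row of $A$. The span of $j\ge1$ independent vectors of odd weight contains $2^{j-1}$ vectors of odd weight. So there are $16\cdot15\cdot14\cdot12\cdot8$ ordered bases consisting of such vectors. Appending the sum of a basis, which again has odd weight, gives an ordered circuit of size six. Every ordered circuit of six odd-weight vectors arises once in this way. Dividing by $6!$ leaves $448$ circuits, and Theorem~\ref{thm_main} gives the bound. Its leading coefficient is $448/16^6=7/262144$, which exceeds $1/6^6=1/46656$.
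\end{proof}

\section{Exact results for lengths $k+2$ and $k+3$}

We first recover \cite[Propositions 4.5 and 4.6]{DK}. The maximization is the same as there.

\begin{proposition}
Every binary linear $[k+2,k]$ code $C$ satisfies
$$
  M(C)=k+\binom{k-a_{00}}{2}+a_{10}\,a_{01}\,(a_{11}-1).
$$
Consequently, for all $k\ge1$,
$$
  M_2(k+2,k)=\binom{k+1}{2}+\left\lfloor\frac{k-1}{3}\right\rfloor
  \left\lfloor\frac{k}{3}\right\rfloor\left\lfloor\frac{k+1}{3}\right\rfloor .
$$
\end{proposition}

\begin{proof}
The only circuit is $\{10,01,11\}$. By Proposition~\ref{prop_list}, the last sum in Theorem~\ref{thm_main} is $a_{10}a_{01}a_{11}+a_{10}a_{11}+a_{01}a_{11}$. Counting pairs of nonzero rows of $A$ gives
$$
  \binom{k-a_{00}}2=\sum_{\tau\ne\zero}\binom{a_\tau}2+a_{10}a_{01}+a_{10}a_{11}+a_{01}a_{11},
$$
and the first formula follows.

Its first two terms add up to at most $\binom{k+1}2$, with equality if $a_{00}=0$. Its last term is at most $0$ if $a_{11}=0$. Otherwise it is a product of three nonnegative integers with sum $k-1-a_{00}$. Since $(x-1)(y+1)\ge xy$ for $x\ge y+2$, this product attains its maximum when $a_{00}=0$ and the factors differ by at most one. These factors are the three stated floors, and this choice maximizes both parts at once.
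\end{proof}

The \emph{lines} of the Fano plane $P=\F_2^3\setminus\{\zero\}$ are its seven subsets of the form $\{x,y,x+y\}$.

\begin{proposition}
Every binary linear $[k+3,k]$ code $C$ satisfies
$$
  M(C)=b_{\zero}+\sum_{\tau\in P}\binom{b_\tau}{2}
  +\sum_{L\text{ line}}\Bigl(\,\prod_{\tau\in L}b_\tau+\prod_{\tau\in P\setminus L}b_\tau\Bigr).
$$
\end{proposition}

\begin{proof}
A circuit has three or four elements. Conversely, a subset of $P$ of one of these sizes with sum $\zero$ is a circuit, since splitting into two nonempty sets with sum $\zero$ takes at least six elements. The triples with sum $\zero$ are the lines. As $P$ has sum $\zero$, the quadruples with sum $\zero$ are their complements. Now apply Proposition~\ref{prop_parity}.
\end{proof}

The longer expression in \cite[Proposition 4.7]{DK} is this formula written in the variables $a_\tau$. By Proposition~\ref{prop_list}, its mixed monomials arise by deleting unit vectors from the $14$ circuits. A point lies on three lines and is missed by four, and two given points are both missed by two lines. This accounts for the $7$ quartic, the $7+3\cdot4=19$ cubic, and the $3\cdot3+3\cdot2=15$ quadratic monomials listed there.

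\end{document}
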